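\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dto}{\stackrel{d}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{Validity of Bentkus-type asymptotic e-values by random splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bentkus-type asymptotic e-values, due to Martinez-Taboada, Chugg and Ramdas, are valid for i.i.d.\ data in the domain of attraction of a Gaussian. The difficult part of that theorem is the uniform integrability of powers of a self-normalized sum, which the original proof imports from earlier work. We give a short direct argument for it. Throw the observations at random into $k$ blocks. If the self-normalized sum of the sample exceeds a suitable multiple of $\sqrt k$, then on average half of the blocks have a large self-normalized sum, and independence of the blocks makes this exponentially unlikely. Only the inequalities of Markov, Chebyshev and Jensen are used. The result is a self-contained proof of the validity theorem under its original hypotheses, with no truncation, regular variation or moment expansion.
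\end{abstract}

\section{Introduction}\label{sec:intro}

An asymptotic e-value is a sequence of nonnegative statistics $(E_n)$ such that $\limsup_n\E E_n\le1$ under each null distribution~\citep{iwr}. Such sequences support large-sample inference at significance levels that are chosen after looking at the data~\citep{chugg}.

The basic examples concern a mean. For i.i.d.\ observations $X_1,X_2,\dots$ and a fixed $\theta\in\R$, put
\[
Y_i:=X_i-\theta,\qquad S_n:=\sum_{i\le n}Y_i,\qquad V_n:=\Big(\sum_{i\le n}Y_i^2\Big)^{1/2},\qquad Z_n:=\frac{S_n}{V_n},
\]
with $0/0:=0$. Throughout, $Z$ is a standard Gaussian with density $\phi$ and survival function $G$. Building on the inequalities of \citet{bentkus}, \citet{mcr} defined, for $\lambda\in\R$ and $\alpha\in[0,\infty)$,
\begin{equation}\label{eq:evalue}
E_n^\alpha(\theta;\lambda):=\frac{(Z_n-\lambda)_+^\alpha}{I_\alpha(\lambda)},\qquad I_\alpha(\lambda):=\E(Z-\lambda)_+^\alpha,
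\end{equation}
where $x_+^0$ means $\mathbf 1\{x\ge0\}$. Their main theorem~\citep[Theorem 4.1]{mcr} says that~\eqref{eq:evalue} is an asymptotic e-value when the data have mean $\theta$ and lie in the domain of attraction of a Gaussian. The variance may be infinite.

\paragraph{The tail problem.}
It is classical that $Z_n\dto Z$ under these hypotheses. For $\alpha>0$, however, \eqref{eq:evalue} is an unbounded function of $Z_n$, so one also needs to control the upper tail of $Z_n$ uniformly in $n$. The obstacle is the event on which $V_n$ is much smaller than its typical size. The hypotheses supply no rate for the probability of this event, and the only deterministic bound available there is $Z_n\le\sqrt n$.

\paragraph{Our contributions.}
We solve the tail problem without looking at the typical size of $V_n$ at all. Lemma~\ref{lem:split} shows that, for any i.i.d.\ sequence and any $q\ge0$,
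\begin{equation}\label{eq:headline}
\sup_n\Pb(Z_n>q)\le\frac1{15}
\quad\Longrightarrow\quad
\sup_n\Pb\big(Z_n>2(q+1)\sqrt k\big)\le2^{-k},\qquad k=1,2,\dots
\end{equation}
Its proof estimates one expectation in two ways. The validity theorem then follows by dominated convergence.

That tight self-normalized sums are sub-Gaussian is a theorem of \citet{ggm}; our contribution is the short proof of~\eqref{eq:headline}. So that no work is left inside a citation, we also prove the classical limit $Z_n\dto Z$ from the definition of the domain of attraction, and the near-optimality theorem~\citep[Theorem 4.3]{mcr}. Those two proofs use standard ideas, and we claim no novelty for them.

\paragraph{Outline.}
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:background} states the classical limit theorem. Section~\ref{sec:main} contains the main results. Section~\ref{sec:applications} gives two further consequences of the splitting lemma. All proofs are in Appendix~\ref{sec:proofs}; the validity theorem occupies Appendices~\ref{proof:split}--\ref{proof:clt}.

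\section{Motivation and Related Work}\label{sec:related}

\paragraph{Uniform integrability of self-normalized sums.}
\citet{iwr} showed that $\exp(\lambda Z_n-\lambda^2/2)$ is an asymptotic e-value under finite variance, and \citet{chugg} extended this to the Gaussian domain of attraction. The proof in~\citep{mcr} bounds $(Z_n-\lambda)_+^\alpha$ by a multiple of $e^{Z_n}$ and quotes the uniform integrability of $e^{Z_n}$ from~\citep[Lemma C.1]{chugg}. It is brief because the tail problem is solved elsewhere, so a simpler proof has to simplify that solution.

The standard solution is~\citep[Theorem 2.5]{ggm}: if $(Z_n)$ is tight, then $\sup_n\E\exp(cZ_n^2)<\infty$ for some $c>0$. It is proved by the method of moments. One bounds mixed moments of the weights $Y_i/V_n$ in terms of first absolute moments of shorter self-normalized sums, shows separately that tightness bounds these first moments, and then sums multinomial expansions of the powers of $Z_n$. Lemma~\ref{lem:split} replaces all three steps. It also gives explicit constants, and it needs only a one-sided bound at a single point $q$.

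In related work, \citet{griffin} characterizes the laws for which $(Z_n)$ is tight. For independent arrays whose row sums and sums of squares are tight, \citet[Theorem S.4.1]{li} bound exponential moments of $S_n^2/(d+V_n^2)$ with an offset $d>0$. The offset removes the small denominators that must be handled in~\eqref{eq:evalue}.

\paragraph{Sample splitting.}
The ingredients of our argument are familiar. Independent blocks already appear in the moment bounds of~\citep{ggm}. Turning a constant probability per block into an exponentially small one is the principle behind the median of means~\citep{ny}, and \citet{mn} use blockwise self-normalized sums for robust mean estimation. Showing that a rare event survives a random split with constant conditional probability is in the spirit of symmetrization~\citep{vc}. We do not know of earlier work that combines these ideas to bound the tail of $Z_n$ itself.

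\section{Background on the Gaussian Domain of Attraction}\label{sec:background}

The observations lie in the domain of attraction of a Gaussian when
\begin{equation}\label{eq:dan}
T_n:=\frac{S_n-b_n}{a_n}\dto Z
\end{equation}
for some constants $a_n\ne0$ and $b_n$. The shift by $n\theta$ has been absorbed into $b_n$. Since $Z$ is symmetric, we may and do take $a_n>0$.

\begin{fact}[Self-normalized central limit theorem]\label{fact:clt}
If $\E X_1=\theta$ and~\eqref{eq:dan} holds, then $Z_n\dto Z$.
\end{fact}

This is usually deduced from Raikov's theorem~\citep{gk}; see~\citep{maller,ggm}. It gives no control of unbounded functions of $Z_n$. A direct proof is in Appendix~\ref{proof:clt}. Besides the law of large numbers and basic properties of weak convergence and characteristic functions, that proof uses only convergence of types~\citep[Theorem 14.2]{billingsley}, in this form: if $W_n\dto Z$ and $u_nW_n+w_n\dto Z$ for constants $u_n>0$ and $w_n$, then $u_n\to1$ and $w_n\to0$.

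\section{Bentkus-type e-values by random splitting}\label{sec:main}

\subsection{Deriving validity}

The following is the main theorem of~\citep{mcr}, with the same hypotheses.

\begin{theorem}\label{thm:main}
Suppose that $X_1,X_2,\dots$ are i.i.d., have mean $\theta$, and lie in the domain of attraction of a Gaussian. Then, for all $\lambda\in\R$ and $\alpha\in[0,\infty)$,
\[
\lim_{n\to\infty}\E E_n^\alpha(\theta;\lambda)=1.
\]
In particular, $(E_n^\alpha(\theta;\lambda))_{n\ge1}$ is an asymptotic e-value.
\end{theorem}

The proof, in Appendix~\ref{proof:main}, rests on the next lemma, which is proved in Appendix~\ref{proof:split}. For $B\subseteq\{1,\dots,n\}$, write
\[
S_B:=\sum_{i\in B}Y_i,\qquad V_B:=\Big(\sum_{i\in B}Y_i^2\Big)^{1/2},\qquad Z_B:=\frac{S_B}{V_B}.
\]
As before, $Z_B=0$ if $V_B=0$, which includes the case $B=\emptyset$.

\begin{lemma}[Random splitting]\label{lem:split}
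Let $Y_1,\dots,Y_n$ be any independent real random variables. Suppose that $q\ge0$ satisfies $\Pb(Z_B>q)\le1/15$ for every $B\subseteq\{1,\dots,n\}$. Then, for every integer $k\ge1$,
\[
\Pb\big(Z_n>2(q+1)\sqrt k\big)\le2^{-k}.
\]
\end{lemma}

The scale $\sqrt k$ has a simple explanation. A random block that receives each observation with probability $1/k$ has sum about $S_n/k$ and sum of squares about $V_n^2/k$. Its self-normalized sum is therefore about $Z_n/\sqrt k$.

\subsection{Near-optimality}

Fix $\delta\in(0,1)$. The event $E_n^\alpha(\theta;\lambda)\ge1/\delta$ can be written as $Z_n\ge U_{\delta,\alpha}(\lambda)$, where
\[
U_{\delta,\alpha}(\lambda):=\lambda+\big(I_\alpha(\lambda)/\delta\big)^{1/\alpha}\qquad(\alpha>0),
\]
and $U_{\delta,0}(\lambda)$ equals $\lambda$ if $G(\lambda)\le\delta$ and $\infty$ otherwise. The companion result~\citep[Theorem 4.3]{mcr} compares the best such threshold with a Gaussian quantile.

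\begin{theorem}[Near-optimality]\label{thm:near}
Let $c_\alpha:=e^\alpha\alpha^{-\alpha}\Gamma(\alpha+1)$ for $\alpha>0$, and $c_0:=1$. For all $\alpha\in[0,\infty)$ and $\delta\in(0,1)$,
\[
G^{-1}(\delta)\le\inf_{\lambda\in\R}U_{\delta,\alpha}(\lambda)\le G^{-1}(\delta/c_\alpha).
\]
\end{theorem}

In~\citep{mcr} the upper bound is deduced from~\citep[Lemma 1.1]{bkz}. Appendix~\ref{proof:near} instead applies the tangent-line argument for log-concave tails of \citet{pinelis} and \citet{bkz} directly to $G$.

\section{Applications}\label{sec:applications}

Neither result in this section is needed for Theorem~\ref{thm:main}. Both are proved in Appendix~\ref{proof:cors}.

\subsection{The one-sided null}

Theorem~\ref{thm:main} treats the boundary of the hypothesis $\E X_1\le\theta$. In the interior, $(Z_n)$ is not tight. Lemma~\ref{lem:split} still applies, because its assumption concerns only upper tails.

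\begin{corollary}\label{cor:onesided}
If $X_1,X_2,\dots$ are i.i.d.\ and integrable with $\E X_1<\theta$, then $\E E_n^\alpha(\theta;\lambda)\to0$ for all $\lambda\in\R$ and $\alpha\in[0,\infty)$.
\end{corollary}

\subsection{Distribution-uniform validity}

Lemma~\ref{lem:split} depends on the law of the data only through $q$. Hence validity is uniform over any class on which the normal approximation is uniform.

\begin{corollary}\label{cor:uniform}
Let $\mathcal P$ be a class of laws for the i.i.d.\ observations such that
\[
\Delta_n:=\sup_{P\in\mathcal P}\sup_{x\in\R}|\Pb_P(Z_n>x)-G(x)|\to0.
\]
Then $\sup_{P\in\mathcal P}|\E_PE_n^\alpha(\theta;\lambda)-1|\to0$ for all $\lambda\in\R$ and $\alpha\in[0,\infty)$.
\end{corollary}

For the exponential e-value, uniform validity under bounded standardized third absolute moments is due to \citet[Theorem 3.1]{chugg}.

\section{Conclusion}

A large self-normalized sum leaves a large self-normalized sum in many blocks of a random partition, and the blocks are independent. This observation supplies all the integrability that Bentkus-type asymptotic e-values require. The rest of their validity is the classical central limit theorem for $Z_n$.

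\paragraph{Limitations.}
The constants in Lemma~\ref{lem:split} were chosen for easy arithmetic and are far from the Gaussian ones. The argument needs independent observations, and it does not make~\eqref{eq:evalue} an exact e-value at finite $n$. We have not revisited the results of~\citep{mcr} on the regret of mixtures.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:split}}\label{proof:split}

Place each index $i\le n$ in one of the blocks $B_1,\dots,B_k$, uniformly at random and independently of the other indices and of the data. Let
\[
N:=\#\{j:Z_{B_j}>q\},\qquad A:=\{Z_n>2(q+1)\sqrt k\}.
\]

\emph{Condition on the blocks.} They are disjoint, so the events $\{Z_{B_j}>q\}$ are independent, and each has probability at most $1/15$. Hence
\[
\E\,16^N\le\big(1+15\cdot\tfrac1{15}\big)^k=2^k.
\]

\emph{Condition on the data.} Suppose that $A$ occurs. Then $v:=2V_n/\sqrt k$ is positive, the sum $S_{B_j}$ has mean $S_n/k>(q+1)v$ and variance at most $V_n^2/k=v^2/4$, and $V_{B_j}^2$ has mean $v^2/4$. By the inequalities of Chebyshev and Markov, each of the events $\{S_{B_j}\le qv\}$ and $\{V_{B_j}>v\}$ has probability at most $1/4$. Outside both, $S_{B_j}>qV_{B_j}$, which forces $V_{B_j}>0$ and $Z_{B_j}>q$. Thus $\E[N\mid Y_1,\dots,Y_n]\ge k/2$ on $A$, and Jensen's inequality gives
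\[
\E\,16^N\ge16^{k/2}\,\Pb(A)=4^k\,\Pb(A).
\]
The two bounds together yield $\Pb(A)\le2^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

By Fact~\ref{fact:clt}, $Z_n\dto Z$. Since $G$ is continuous, this settles the case $\alpha=0$. It also provides $q\ge0$ with $\Pb(Z_m>q)\le1/15$ for all $m$. For nonempty $B$, the variable $Z_B$ has the law of $Z_{|B|}$, so Lemma~\ref{lem:split} applies for every $n$. Taking $k=\lfloor x_+^2/(2q+2)^2\rfloor$, we get
\begin{equation}\label{eq:envelope}
\Pb(Z_n>x)\le H_q(x):=2^{\,1-x_+^2/(2q+2)^2}\qquad(x\in\R,\ n\ge1),
\end{equation}
the bound being trivial when $k=0$. For $\alpha>0$,
\begin{equation}\label{eq:layer}
\E(Z_n-\lambda)_+^\alpha=\int_0^\infty\alpha t^{\alpha-1}\,\Pb(Z_n>\lambda+t)\,dt.
\end{equation}
By~\eqref{eq:envelope} and dominated convergence, this tends to $\int_0^\infty\alpha t^{\alpha-1}G(\lambda+t)\,dt=I_\alpha(\lambda)$. \qed

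\subsection{Proof of Fact~\ref{fact:clt}}\label{proof:clt}

By~\eqref{eq:dan} and Slutsky's theorem, two steps suffice:
\begin{enumerate}
\item The centering is negligible: $b_n/a_n\to0$.
\item The denominator concentrates: $V_n/a_n\to1$ in probability. This is Raikov's theorem in our setting.
\end{enumerate}

\textbf{Details of step 1.} Since $S_{2n}$ is a sum of two independent copies of $S_n$, we have $(S_{2n}-2b_n)/(\sqrt2\,a_n)\dto Z$. Also $T_{2n}\dto Z$. Writing $s_n:=a_n/n$ and $\beta_n:=b_n/n$, convergence of types gives
\[
s_{2n}/s_n\to1/\sqrt2,\qquad(\beta_{2n}-\beta_n)/s_n\to0.
\]
Let $\varepsilon>0$, and choose $n_0$ such that $s_{2m}\le\frac34s_m$ and $|\beta_{2m}-\beta_m|\le\varepsilon s_m$ for all $m\ge n_0$. Fix $n\ge n_0$. Along $m=2^jn$ we have $s_m\to0$, so the constants $\beta_m=S_m/m-s_mT_m$ tend to $\E Y_1=0$ by the law of large numbers. Telescoping along this sequence gives
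\[
|\beta_n|\le\sum_{j\ge0}\varepsilon\,(3/4)^js_n=4\varepsilon s_n.
\]
Hence $b_n/a_n=\beta_n/s_n\to0$.

\textbf{Details of step 2.} Let $\psi_n(t):=\E e^{itY_1/a_n}$. By step 1, $S_n/a_n\dto Z$, so $\psi_n(t)^n\to e^{-t^2/2}$ uniformly on compact intervals. Taking the continuous logarithm that vanishes at $t=0$, we get $n\log\psi_n(t)\to-t^2/2$, and therefore $n(1-\psi_n(t))\to t^2/2$, with the same uniformity. The real part reads
\[
g_n(t):=n\,\E\big[1-\cos(tY_1/a_n)\big]\to t^2/2.
\]
For large $n$ we thus have $g_n\le1$ on $[-1,1]$. The inequality $1-\cos mx\le m^2(1-\cos x)$, with $m=\lfloor|t|\rfloor+1$, then gives $0\le g_n(t)\le m^2g_n(t/m)\le(1+|t|)^2$ for all $t$.

Fix $u>0$. Since $\E\cos(\sqrt{2u}\,Zy)=e^{-uy^2}$, Fubini's theorem and dominated convergence show that
\[
n\,\E\big[1-e^{-uY_1^2/a_n^2}\big]=\E\,g_n(\sqrt{2u}\,Z)\to u.
\]
By independence, $\E e^{-uV_n^2/a_n^2}\to e^{-u}$. The cases $u=1$ and $u=2$ give $\E(e^{-V_n^2/a_n^2}-e^{-1})^2\to0$, so $V_n/a_n\to1$ in probability. \qed

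\subsection{Proof of Theorem~\ref{thm:near}}\label{proof:near}

For $\alpha=0$, the infimum equals $G^{-1}(\delta)$ by definition. Let $\alpha>0$.

\paragraph{Lower bound.}
For any $\lambda$, put $u:=U_{\delta,\alpha}(\lambda)>\lambda$. Markov's inequality gives $G(u)\le I_\alpha(\lambda)/(u-\lambda)^\alpha=\delta$, so $u\ge G^{-1}(\delta)$.

\paragraph{Upper bound.}
Since $\Gamma(\alpha+1)\ge\int_\alpha^\infty\alpha^\alpha e^{-t}\,dt=\alpha^\alpha e^{-\alpha}$, we have $c_\alpha\ge1$ and may set
\[
\eta:=G^{-1}(\delta/c_\alpha),\qquad r:=\phi(\eta)/G(\eta),\qquad\lambda:=\eta-\alpha/r.
\]
The ratio $G(x)/\phi(x)=\int_0^\infty e^{-xs-s^2/2}\,ds$ decreases in $x$, so $\log G$ is concave and lies below its tangent at $\eta$. This means that $G(\lambda+t)\le G(\eta)e^{\alpha-rt}$ for all $t$. Consequently,
\[
I_\alpha(\lambda)=\int_0^\infty\alpha t^{\alpha-1}G(\lambda+t)\,dt\le G(\eta)\,\frac{e^\alpha\,\Gamma(\alpha+1)}{r^\alpha}=\delta\Big(\frac\alpha r\Big)^\alpha,
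\]
and $U_{\delta,\alpha}(\lambda)\le\lambda+\alpha/r=\eta$. \qed

\subsection{Proofs of Corollaries~\ref{cor:onesided} and~\ref{cor:uniform}}\label{proof:cors}

\paragraph{Corollary~\ref{cor:onesided}.}
Integrability and the strong law give $S_n/n\to\E Y_1<0$ and $\max_{i\le n}|Y_i|/n\to0$ almost surely. Then
\[
\frac{V_n^2}{n^2}\le\frac{\max_{i\le n}|Y_i|}{n}\cdot\frac1n\sum_{i\le n}|Y_i|\to0,
\]
so $Z_n\to-\infty$ almost surely. This settles $\alpha=0$, and it provides $q\ge0$ with $\sup_m\Pb(Z_m>q)\le1/15$. Hence~\eqref{eq:envelope} holds, and~\eqref{eq:layer} tends to $0$ by dominated convergence. \qed

\paragraph{Corollary~\ref{cor:uniform}.}
For $\alpha=0$, the supremum is at most $\Delta_n/G(\lambda)$. For $\alpha>0$, choose $m_0\ge4$ with $\Delta_m\le1/30$ for all $m>m_0$, and let $q:=\sqrt{m_0}$. If $m\le m_0$, then $Z_m\le q$ by the Cauchy--Schwarz inequality. If $m>m_0$, then $\Pb_P(Z_m>q)\le G(2)+1/30<1/15$. So~\eqref{eq:envelope} holds with the same $q$ for every $P\in\mathcal P$. As $G(x)\le e^{-x_+^2/2}\le H_q(x)$ too, \eqref{eq:layer} yields
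\[
\sup_{P\in\mathcal P}\big|\E_PE_n^\alpha(\theta;\lambda)-1\big|\le\frac1{I_\alpha(\lambda)}\int_0^\infty\alpha t^{\alpha-1}\min\{\Delta_n,H_q(\lambda+t)\}\,dt,
\]
which tends to $0$ by dominated convergence. \qed

\end{document}
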